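\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\Si}{\Sigma}
\newcommand{\Om}{\Omega}
\newcommand{\f}{\mathcal{F}}
\newcommand{\ca}{\mathcal{C}}
\newcommand{\da}{\mathcal{D}}
\newcommand{\ea}{\mathcal{E}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\w}{\mathcal{W}}
\newcommand{\wc}{\widetilde{c}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof. }}
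\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{The detection boundary for the rank of the volatility process:\\ the Lie bracket approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how weak an additional Brownian factor can be and still be found from noise-free observations with mesh $\De_n$ on a fixed time interval. The observed process is a projection of a diffusion with $C_b^\infty$ coefficients, started at a regular point of maximal rank. If the direction of the new factor is first reached by Lie brackets of weight $k\geq2$, the critical order of its variance is $\De_n^{k-1/2}$, in the following sense. Given $K$, one test for the maximal rank detects every such factor above this order, for all $k\leq K$, without knowing the coefficients, the direction or $k$. Under Kusuoka's UFG condition no test does better against a least favorable factor with that direction, even if it knows the model and sees the hidden state. Our test keeps its asymptotic level uniformly over continuous It\^o semimartingales with sufficiently many bounded iterated coefficients, with no Markov or spectral gap assumption. We also construct a consistent estimator of the projected H\"ormander flag at regular points.
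\end{abstract}

\section{Introduction}

The number of Brownian motions is one of the first things to be chosen in a continuous-time model. In finance it is the number of risk factors, and in neuroscience or mechanics it separates elliptic from hypoelliptic models. For a $d$-dimensional continuous It\^o semimartingale
$$dX_t=b_t\,dt+\sigma_t\,dW_t$$
this number is the maximal rank of $c_t=\sigma_t\sigma_t^*$. We suppose that $X$ is recorded at the times $i\De_n$ in a fixed interval $[0,T]$, and that $\De_n\to0$. When a test accepts that $r$ factors are enough, one needs to know how large a further factor could have gone unnoticed. This paper answers that question for smooth diffusion models with hidden states.

Inference on the rank began with Jacod, Lejay and Talay \cite{JLT}, who used determinants of increments. Jacod and Podolskij \cite{JP} obtained tests for every value of the maximal rank by adding to $X$ a simulated Brownian motion with variance of order $\De_n$ per unit of time; see \cite{FP} for noisy data. Their perturbation covers up the degeneracies of the determinants, and they do not study local alternatives. Rei\ss\ and Winkelmann \cite{RW} introduced detection rates for the $(r+1)$th eigenvalue. For deterministic $c$ with H\"older exponent $H\leq1$ their optimal rates are $\De_n^{H}$, and $\De_n^{2H}$ under a spectral gap. Steck \cite{St} adds an adapted drift to this setting. These rates are never faster than $\De_n^2$, and not faster than $\De_n$ at the regularity $H=1/2$ of a semimartingale. Non-asymptotic tests for a constant diffusion coefficient are given in \cite{MRS}. Work on hypoelliptic models, such as \cite{DS,IBG}, estimates parameters when the degenerate structure is given in advance.

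We show that the resolution of the problem is governed by Lie brackets. Let $X$ be a projection of a diffusion with Stratonovich vector fields $V_0,V_1,\dots,V_q$ of class $C_b^\infty$. Give weight $2$ to the drift $V_0$ and weight $1$ to the other fields. Say that a direction $u\in\R^d$ has \emph{depth} $k$ if $k$ is the smallest integer such that the projected brackets of weight at most $k$ span a space containing $u$. Now add an independent factor which enters $X$, at the starting point, as $\ep_nu\,dW'_t$. If this point is regular and of maximal rank, the factor is detected as soon as
\begin{equation}\label{boundary}
\ep_n^2\,/\,\De_n^{k-1/2}~\to~\infty .
\end{equation}
A single test achieves this for all models and all depths $2\leq k\leq K$, where $K$ is chosen by the user (Theorem \ref{T2}). Its level holds uniformly over a nonparametric class of It\^o semimartingales, whose rank may vary with time (Theorem \ref{T1}). Conversely, assume the UFG condition of \cite{Ku}, which is weaker than the uniform H\"ormander condition. Then for a least favorable factor with direction $u$, condition \eqref{boundary} is necessary, even for an observer who knows all coefficients and sees the hidden state (Theorem \ref{T3}). So not knowing the model costs nothing in the rate. Every exponent $3/2,5/2,7/2,\dots$ occurs, and the exponent is not determined by the law of the process $c$ (Example \ref{E1}). There is no conflict with the optimality results of \cite{RW}, which concern H\"older classes. We need more smoothness than \cite{JP} or \cite{RW}, namely a number of iterated It\^o coefficients which grows with $K$.

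The method uses the invariance of the rank under changes of coordinates. On each short block we lift the path by all monomials up to a fixed degree, and we learn a metric on the lifted space from the first part of the block. On the second part we compute squared determinants in this metric at several frequencies, and extrapolate them to mesh zero. Squared determinants come from \cite{JLT}. The comparison of frequencies and a parity argument come from \cite{JP}, and the extrapolation is Richardson's, as used for diffusions in \cite{TT}. The power analysis adapts privileged coordinates \cite{Be} to projections of diffusions. The lower bound uses the integration by parts formulas of \cite{KS,Ku}; the use of Malliavin calculus for statistical lower bounds follows \cite{Go}.

Section \ref{S2} introduces the assumptions and the statistic. Section \ref{S3} contains the results on the level and on the detection boundary. In Section \ref{S4} we estimate the spaces spanned by the brackets. The proofs are in Section \ref{S5}.

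\section{Model, assumptions and a polynomial lift}\label{S2}

\subsection{The setting and the hypotheses}

Let $W=(W^1,\dots,W^q)$ be a Brownian motion on $(\Om,\f,(\f_t)_{t\geq0},\PP)$ and put $W^0_t=t$. We fix $r\in\{0,\dots,d-1\}$ and test
$$\Om_T^{\leq r}=\Big\{\sup_{t<T}\rank(c_t)\leq r\Big\}\qquad\text{against its complement}\qquad\Om_T^{>r}.$$
A \emph{word} $\be$ is a finite sequence of letters from $\{0,\dots,q\}$. Its length is $|\be|$. Its \emph{weight} $\|\be\|$ is the number of its letters, with each $0$ counted twice. Concatenation is written $\ga\be$. We denote by $e_j(A)$ the $j$th elementary symmetric function of the eigenvalues of a matrix $A$. Throughout, $\De_n\leq1\wedge T$.

\subsection{Changes of coordinates}

We first explain the idea informally. The process $(W^1_t,(W^1_t)^2)$ has rank one. Its increments have a component of order $\De_n$ across the range of $c_t$, and this component hides a weak second factor from any linear method. In the coordinate $x_2-x_1^2$, however, the process does not move at all, and a second factor would be seen at once.

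In general there is no exactly conserved coordinate. But for a direction of depth $k$ there is a local polynomial in $(t,x)$ which varies in that direction, and whose increments along the path are only of order $\De_n^{k/2}$. The new factor adds a term of order $\ep^2\De_n$ to a variance of order $\De_n^k$. With about $1/\De_n$ increments one can see a relative change of order $\sqrt{\De_n}$, which leads to \eqref{boundary}.

Two difficulties remain. The polynomial is unknown, and it changes from block to block with the hidden state. Also, the background variance of order $\De_n^k$ is unknown and much larger than the signal. The learned metric deals with the first difficulty, and the extrapolation with the second.

\subsection{Assumptions and the statistic}

Choose an integer $K\geq2$, the largest depth to be resolved. Let $\Phi:\R^{1+d}\to\R^D$ be the vector of all monomials in $(t,x)$ of degree between $1$ and $K-1$. Note that $D>d$. We set
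\begin{equation}\label{param}
m=20K^2D,\qquad J=(K-1)(r+1)+1,\qquad \ell=m+(r+1)J,\qquad L=2J+1.
\end{equation}

\noindent{\bf Assumption (H$_{L,\La}$):} We have $q\leq\La$, and there are progressively measurable $\R^d$-valued processes $X^\be$, $|\be|\leq L$, with $X^\emptyset=X$, with $|X^\be_t|\leq\La$ for $\be\neq\emptyset$, and with
$$X^\be_t=X^\be_0+\sum_{j=0}^q\int_0^tX^{j\be}_s\,dW^j_s\qquad\text{for }|\be|<L.$$

This continues Assumption (H) of \cite{JP} to $L$ levels, with uniform bounds. It does not restrict the eigenvalues of $c_t$ from below, nor the way in which the rank varies.

We cut the sample into $N=[T/\ell\De_n]$ blocks, and assume $N\geq1$. Block $i$ starts at $t_i=(i-1)\ell\De_n$, and its second part starts at $s_i=t_i+m\De_n$. On this block the lifted path is
$$Z_{i,t}=\Phi(t-t_i,\,X_t-X_{t_i}).$$
The first part of the block gives the matrix
\begin{equation}\label{G}
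G_i=\sum_{l=1}^m\big(Z_{i,t_i+l\De_n}-Z_{i,t_i+(l-1)\De_n}\big)\big(Z_{i,t_i+l\De_n}-Z_{i,t_i+(l-1)\De_n}\big)^*+\De_n^K\,\Id .
\end{equation}
The last term takes the place of the random perturbation of \cite{JP}, whose size corresponds to $K=2$. The second part gives the increments $\de^j_{i,a}=Z_{i,s_i+aj\De_n}-Z_{i,s_i+(a-1)j\De_n}$ and the variables
\begin{equation}\label{xi}
f^j_i=\det\big((\de^j_{i,a})^*\,G_i^{-1}\,\de^j_{i,b}\big)_{1\leq a,b\leq r+1},\qquad
\xi_i=\sum_{j=1}^J(-1)^{j-1}\binom Jj\,\frac{f^j_i}{j^{r+1}} .
\end{equation}
Finally, with $\psi(x)=(-\frac12)\vee(x\wedge\frac12)$, our statistic is the sequence
$$\ea_j=\prod_{i=1}^j\Big(1+\psi\big(\xi_i/\sqrt N\big)\Big),\qquad j=0,\dots,N.$$

\section{The asymptotic results and the detection boundary}\label{S3}

\subsection{A test for the maximal rank}

For $\al\in(0,1)$ we use the critical regions
$$\ca_n=\Big\{\max_{j\leq N}\ea_j\geq1/\al\Big\},\qquad \ca'_n=\ca_n\cup\{\ea_N\geq\upsilon/\al\},$$
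where $\upsilon$ is uniform on $(0,1)$ and independent of everything else. The randomization, borrowed from \cite{RM}, only serves to make the size exact in the limit. Since $\ca_n\subset\ca_n'$, the upper bound on the size and all power statements below hold for both regions.

Let $\wc_i=\nabla_x\Phi\,c_{s_i}\,(\nabla_x\Phi)^*$, with the Jacobian evaluated at $(s_i-t_i,X_{s_i}-X_{t_i})$. This is the diffusion matrix of the lifted path at time $s_i$, and it has the same rank as $c_{s_i}$. The signal seen by the test is
\begin{equation}\label{signal}
S_n=\frac1{\sqrt N}\sum_{i=1}^N\mu_i,\qquad \mu_i=(r+1)!\;e_{r+1}\big(\De_nG_i^{-1}\wc_i\big)\geq0 .
\end{equation}
All $\mu_i$ vanish on $\Om_T^{\leq r}$.

\begin{theo}\label{T1}
There is a constant $C$, depending only on $d,K,\La,T$, such that the following holds for every $X$ satisfying {\rm(H$_{L,\La}$)}.

a) We have $\PP(\ca'_n\cap\Om_T^{\leq r})\leq\al+C\De_n^{1/6}$. If $\PP(\Om_T^{\leq r})=1$, then $|\PP(\ca_n')-\al|\leq C\De_n^{1/6}$.

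b) For all $x>0$ we have $\PP\big(\ca_n^c\cap\{S_n\geq x+\log(1/\al)\}\big)\leq C/x$.

c) For fixed $X$ we have $\PP(\ca_n^c\cap\Om_T^{>r})\to0$.
\end{theo}

The level in (a) is uniform in $X$. Unlike in \cite{JP}, it is not stated conditionally on subsets of the null.

\subsection{Factor models and the depth of a direction}

We write $C_b^\infty$ for the smooth functions or vector fields which are bounded together with each of their derivatives. Vector fields are identified with first order differential operators. Let $p\geq d$, let $\pi:\R^p\to\R^d$ be the projection on the first $d$ coordinates, and let $V_0,\dots,V_q,U$ be $C^\infty_b$ vector fields on $\R^p$. With $W'$ a further independent real Brownian motion and $\ep\in[0,1]$, consider
\begin{equation}\label{model}
dY^\ep_t=V_0(Y^\ep_t)\,dt+\sum_{j=1}^qV_j(Y^\ep_t)\circ dW^j_t+\ep\,U(Y^\ep_t)\circ dW'_t,\qquad Y^\ep_0=y_0,\qquad X^\ep=\pi Y^\ep .
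\end{equation}
The last $p-d$ coordinates, for example stochastic volatilities and drifts, are hidden. For each $L$, It\^o's formula shows that $X^\ep$ satisfies (H$_{L,\La}$) relative to $(W,W')$, with $\La$ independent of $\ep$.

A \emph{bracket} is one of $V_1,\dots,V_q$, or an iterated Lie bracket of at least two fields taken from $V_0,\dots,V_q$. Its weight is the number of fields in it, with each $V_0$ counted twice. The \emph{projected H\"ormander flag} is the increasing sequence of subspaces of $\R^d$ given by $F_0(y)=\{0\}$ and
$$F_j(y)=\mathrm{span}\{\pi B(y):~B\text{ is a bracket of weight at most }j\}.$$
The range of the diffusion matrix of $X^0$ at time $t$ is $F_1(Y^0_t)$. The \emph{depth} of $u\in\R^d$ at $y$ is $\inf\{j:u\in F_j(y)\}$. So the directions which increase the rank are those of depth at least $2$.

A point is \emph{$j$-regular} if $\dim F_1,\dots,\dim F_j$ are constant in a neighborhood of it. These dimensions are lower semi-continuous, so the $j$-regular points form a dense open set. Let $\m_j$ be the set of finite sums $\sum f_BB$, where $f_B\in C_b^\infty$ and $B$ runs through the brackets of weight at most $j$. The next condition is used only for the lower bound.

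\medskip
\noindent{\bf Assumption (UFG):} There is $j$ such that every bracket belongs to $\m_j$.
\medskip

The uniform H\"ormander condition says that for some $j$ the sum of the matrices $B(y)B(y)^*$ over brackets of weight at most $j$ is uniformly positive definite. Then $\m_j$ contains every $C_b^\infty$ field, and (UFG) holds. It also holds whenever the coefficients of $V_0,\dots,V_q$ are trigonometric polynomials, because these form a Noetherian ring.

\subsection{The detection boundary}

For $k\geq2$ we introduce the open set
$$O_k=\{y:~y\text{ is $(k-1)$-regular},~\dim F_1(y)=r,~\pi U(y)\notin F_{k-1}(y)\}.$$

\begin{theo}\label{T2}
Let $2\leq k\leq K$, and suppose that $\ep_n\to0$ and $\ep_n^2/\De_n^{k-1/2}\to\infty$. If $\ca_n$ is computed from the observations of $X^{\ep_n}$, then
$$\PP\big(\ca_n^c\cap\{Y^0_t\in O_k\text{ for some }t\leq T\}\big)\to0 .$$
In particular $\PP(\ca_n)\to1$ when $y_0\in O_k$.
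\end{theo}

Let $Q_n^\ep$ be the law of the complete sample $(Y^\ep_{i\De_n})_{i\leq T/\De_n}$, hidden coordinates included, and write $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$.

\begin{theo}\label{T3}
Assume {\rm(UFG)} and $U\in\m_k$ for some $k\geq1$. There is a constant $C$ such that for all $n$ and $\ep\in[0,1]$,
$$\|Q_n^\ep-Q_n^0\|\leq C\,\ep^2/\De_n^{k-1/2}.$$
Moreover, if $\ep_n^2/\De_n^{k-1/2}$ is bounded, then $\limsup_n\|Q_n^{\ep_n}-Q_n^0\|<1$.
\end{theo}

Together these give our main conclusion.

\begin{cor}\label{C1}
Assume {\rm(UFG)} and $\dim F_1(y_0)=\max_y\dim F_1(y)=r$. Let $2\leq k\leq K$, let $y_0$ be $(k-1)$-regular, and let $u\in\R^d$ have depth $k$ at $y_0$. For a sequence $\ep_n\to0$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\ep_n^2/\De_n^{k-1/2}\to\infty$.
\item[(ii)] For every $U$ with $\pi U(y_0)=u$ and every $\al$, the power of $\ca_n$ against $X^{\ep_n}$ tends to $1$.
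\item[(iii)] For every such $U$ there are tests of $Q_n^0$ against $Q^{\ep_n}_n$ whose two error probabilities tend to $0$.
\end{enumerate}
The equivalence also holds if (ii) and (iii) refer to any single $U\in\m_k$ with $\pi U(y_0)=u$.
\end{cor}

\begin{ex}\label{E1}\rm
All models below have trigonometric coefficients and start at $y_0=0$. In (a)--(c) we observe $(x_1,x_2)$, an angle $\vartheta$ is hidden, $A=\sin\vartheta\,\partial_{x_1}+\cos\vartheta\,\partial_{x_2}$ and $u=(1,0)$. The angle is a standard Brownian motion in each case. Hence $r=1$, and the process $c$ has the same law in these models.

\smallskip
\noindent a) Take $V_0=0$, $V_1=A$ and $V_2=\partial_\vartheta$. Then $\pi[V_2,V_1](0)=u$. The depth is $2$ and the boundary is $\De_n^{3/2}$.

\smallskip
\noindent b) Take $V_0=A$ and $V_1=A+\partial_\vartheta$. Then $F_2=F_1$ and $\pi[V_1,V_0](0)=u$. The boundary is $\De_n^{5/2}$.

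\smallskip
\noindent c) Add hidden coordinates $h_1,\dots,h_j$ and write $h_{j+1}=x_1$. Take $V_1=A+\partial_\vartheta$, $V_2=\partial_{h_1}$ and $V_0=\sum_{l\leq j}\sin h_l\,\partial_{h_{l+1}}$. The field $V_1$ commutes with the other two. A bracket of $V_0$ and $V_2$ containing $V_0$ exactly $l\leq j$ times has components only along $h_1,\dots,h_{l+1}$, and $(\mathrm{ad}V_0)^jV_2$ equals $\pm\partial_{x_1}$ at $0$. The depth is $2j+1$ and the boundary is $\De_n^{2j+1/2}$.

\smallskip
\noindent d) Observe all of $(x_0,\dots,x_k)$, with $V_0=0$, $V_1=\partial_{x_1}$ and $V_2=\partial_{x_0}+\sum_{l=1}^{k-1}\sin x_l\,\partial_{x_{l+1}}$. Here $r=2$, and near $0$ the space $F_j$ is spanned by $V_2,\partial_{x_1},\dots,\partial_{x_j}$ for $j\leq k$. A factor in the direction $x_j$ has boundary $\De_n^{j-1/2}$, for each $j=2,\dots,k$.
\end{ex}

\begin{rem}\rm
The bound $K$ on the depth can be removed if bounds on the coefficients of all orders are prescribed. Given a sequence $(\La_L)$, let $C_K$ be the constant of Theorem \ref{T1} for the parameter $K$ and the corresponding $\La_L$. Let $K_n\to\infty$ so slowly that at least one block is available and $\De_n^{1/6}\sum_{K\leq K_n}C_K\to0$. Reject if, for some $2\leq K\leq K_n$, the test with parameter $K$ and level $2^{-K}\al$ rejects. This test has asymptotic level at most $\al$, uniformly over the processes satisfying all (H$_{L,\La_L}$), and Theorem \ref{T2} holds for it with every $k\geq2$.
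\end{rem}

\begin{rem}\rm
The results concern rates, for exact observations of a continuous path. We have not optimized the constants, and the value of $m$ in \eqref{param} is simply one for which the proof is short. Jumps and observation noise are not covered.
\end{rem}

\section{An estimator of the H\"ormander flag}\label{S4}

The test does not need to know the depths, but a user needs them to interpret a non-rejection. They can be read from the matrices $G_i$. Let $\iota=\nabla_x\Phi(0)$. This is the $D\times d$ matrix which marks the positions of the monomials $x_1,\dots,x_d$ in $\Phi$. Put
$$\widehat M_i=\big(\iota^*G_i^{-1}\iota\big)^{-1}.$$
Up to the regularization in \eqref{G}, this is the residual sum of squares when the increments of $X$ are regressed on those of time and of the nonlinear monomials. Let $\widehat F_{j,i}$ be the span of the eigenvectors of $\widehat M_i$ whose eigenvalues exceed $\De_n^{j+1/2}$.

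\begin{theo}\label{T4}
Let $X=X^0$ be given by \eqref{model}, and let $\kk$ be a compact set of $(K-1)$-regular points. There is a constant $C$ such that the following holds with probability at least $1-C\De_n$. For all blocks $i$ with $Y^0_{t_i}\in\kk$ and all $1\leq j\leq K-1$,
$$\dim\widehat F_{j,i}=\dim F_j(Y^0_{t_i}),$$
and the orthogonal projections on these two spaces differ by at most $C\De_n^{1/8}$ in norm.
\end{theo}

The case $j=1$ estimates the spot rank. When $p=d$, the theorem shows that $m+1$ consecutive observations decide, with probability tending to one, whether H\"ormander's condition holds at a regular point with brackets of weight less than $K$. No model for the coefficients is used.

\section{Proofs}\label{S5}

We begin with an outline. Subsection \ref{S51} compares the lifted increments with a matrix $\Si$ built from the iterated coefficients. Subsection \ref{S52} shows that $G_i$ is comparable to $\Si$ in all directions at once, with moment bounds. This is the central estimate, and it needs no non-degeneracy. Subsection \ref{S53} computes the conditional mean of $\xi_i$, and Theorem \ref{T1} follows by a martingale argument. Brackets enter in Subsection \ref{S55}, which constructs the slowly varying polynomials needed for Theorems \ref{T2} and \ref{T4}. The proof of Theorem \ref{T3} is independent of the rest.

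We write $\De=\De_n$. Constants $C$ may change from line to line and never depend on $n$, $i$ or $\ep$. Up to Subsection \ref{S54} they depend only on $d,K,\La,T$. We write $R=O_*(a)$ if each moment of $|R|/a$ is bounded by such a constant, which may also depend on the order of the moment. When one block is considered we drop the index $i$, so that $t=t_i$, $s=s_i$ and $Z_\tau=Z_{i,\tau}$.

\subsection{Expansion of the lifted path.}\label{S51}

By repeated use of It\^o's formula, $Z$ has iterated coefficients $Z^\be$, $|\be|\leq L$, in the sense of (H$_{L,\La}$). Each $Z^\be_\tau$ is a fixed polynomial in $\tau-t$, $X_\tau-X_t$ and the $X^\ga_\tau$ with $1\leq|\ga|\leq|\be|$. Hence $Z_\tau^\be=O_*(1)$ on the block, and $|Z^\be_t|\leq C$.

For $\ga=\ga_1\cdots\ga_l$ let
$$I_\ga(\tau,\tau')=\int_{\tau<\tau_1<\dots<\tau_l<\tau'}dW^{\ga_1}_{\tau_1}\cdots dW^{\ga_l}_{\tau_l},\qquad I_\emptyset=1,\qquad \bar I_\ga=\De^{-\|\ga\|/2}I_\ga .$$
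For $\tau\leq\tau'$ in the block and $\|\be\|\leq M\leq L-1$, the It\^o--Taylor formula (see \cite[Chapter 5]{KP}) reads
\begin{equation}\label{IT}
Z^\be_{\tau'}=\sum_{\ga:\,\|\ga\be\|\leq M}I_\ga(\tau,\tau')\,Z^{\ga\be}_\tau+O_*\big(\De^{(M+1-\|\be\|)/2}\big).
\end{equation}
Indeed, the remainder is a finite sum of iterated integrals with index $j\ga$ and integrand $Z^{j\ga\be}$, where $\|\ga\be\|\leq M<\|j\ga\be\|$, and these are bounded by the Burkholder--Davis--Gundy inequality.

Let $\w$ be the set of words with $1\leq\|\be\|\leq K-1$. For $v\in\R^D$ put
$$z_\tau(v)=\big(\De^{\|\be\|/2}\,v\cdot Z^\be_\tau\big)_{\be\in\w},\qquad
\Si=\sum_{\be\in\w}\De^{\|\be\|}Z^\be_t(Z^\be_t)^*+\De^K\Id .$$
Thus $\Si$ is $\f_t$-measurable, $\Si\leq C\De\,\Id$, and $|v|_\Si^2:=v^*\Si v=|z_t(v)|^2+\De^K|v|^2$.

\begin{lem}\label{L1}
There is a variable $\Ga\geq1$ with $\Ga=O_*(1)$ such that, for all $v\in\R^D$ and all observation times $\tau\leq\tau'$ in the block,
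\begin{align}
\Big|v\cdot(Z_{\tau'}-Z_\tau)-\sum_{\be\in\w}z_\tau(v)_\be\,\bar I_\be(\tau,\tau')\Big|&\leq\Ga\,\De^{K/2}|v|,\label{a1}\\
|v\cdot(Z_{\tau'}-Z_\tau)|&\leq\Ga\,|v|_\Si,\label{a2}\\
|z_t(v)|&\leq\Ga\,\big(|z_\tau(v)|+\De^{K/2}|v|\big).\label{a3}
\end{align}
\end{lem}

\pf The block contains a bounded number of observation times, so we may treat each pair separately. Inequality \eqref{a1} is \eqref{IT} with $\be=\emptyset$ and $M=K-1$. Applying it on $[t,\tau]$ and on $[t,\tau']$ gives \eqref{a2}, since $\bar I_\be=O_*(1)$. Next, \eqref{IT} for $\be\in\w$ and $M=K-1$ gives
$$z_\tau(v)=(\Id+A)\,z_t(v)+\De^{K/2}Rv,\qquad (Az)_\be=\sum_{\ga\neq\emptyset:\,\ga\be\in\w}\bar I_\ga(t,\tau)\,z_{\ga\be},$$
with a matrix $R=O_*(1)$. We have $A=O_*(1)$ and $A^K=0$, so $(\Id+A)^{-1}=O_*(1)$. This yields \eqref{a3}.\qed

\subsection{The learned metric.}\label{S52}

We use the inequality of Carbery and Wright \cite[Theorem 8]{CW}. If $F\neq0$ is a polynomial of degree at most $K$ in independent Gaussian variables, then
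\begin{equation}\label{CW}
\PP\big(|F|\leq x\,\E(F^2)^{1/2}\big)\leq C_0K\,x^{1/K},\qquad x>0,
\end{equation}
with an absolute constant $C_0$. By $L^2$ approximation this extends to the sum of the Wiener chaoses of order at most $K$.

\begin{lem}\label{L2}
For $z\in\R^\w\setminus\{0\}$ let $H_z(\tau)=\sum_{\be\in\w}z_\be I_\be(0,\tau)$. Then for all $x>0$,
$$\PP\Big(\max_{l=1,\dots,K}|H_z(l)|\leq x|z|\Big)\leq Cx^{1/K}.$$
\end{lem}

\pf By \eqref{CW} and the equivalence of norms on $\R^\w$, it is enough to show that $z\mapsto\max_l\E(H_z(l)^2)^{1/2}$ is a norm. Several times $l$ are needed here, since for instance $I_{01}(0,1)+I_{10}(0,1)=I_1(0,1)$.

Let $H^j$ be the part of $H_z(1)$ coming from words of weight $j$. By scaling, $H_z(\tau)$ has the law of $\sum_{j=1}^{K-1}\tau^{j/2}H^j$. If $H_z(l)=0$ a.s.\ for $l=1,\dots,K$, a Vandermonde system gives $H^j=0$ a.s.\ for all $j$. So the continuous process $H_z$ vanishes identically. Its integrands $\sum_\ga z_{\ga j}I_\ga(0,\cdot)$ with respect to $W^0,\dots,W^q$ then vanish too. Evaluating them at time $0$ gives $z_\be=0$ for $|\be|=1$, and repeating the argument gives $z=0$.\qed

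\begin{lem}\label{L3}
Let $\Te$ be the operator norm of $\Si^{1/2}G^{-1}\Si^{1/2}$. Then
\begin{equation}\label{comp}
\Te^{-1}\Si\leq G\leq(m+1)\,\Ga^2\,\Si,\qquad \PP(\Te\geq x)\leq Cx^{-4D}\quad(x>0).
\end{equation}
Furthermore $\E(|\xi|^3)\leq C$.
\end{lem}

\pf The lower bound on $G$ is the definition of $\Te$, and the upper bound follows from \eqref{a2}. Let $\eta\in(0,1/8]$.

\step{1)} Let $v$ be $\f_t$-measurable with $|v|_\Si=1$. We claim that
\begin{equation}\label{small}
\PP\big(v^*Gv\leq\eta^2,~\Ga\leq\eta^{-1/4}\big)\leq C\eta^{10D}.
\end{equation}
On this event $\De^{K/2}|v|\leq\eta$, so $|z_t(v)|\geq1/2$. By \eqref{a3}, at all observation times $\tau$ of the block,
$$|z_\tau(v)|\geq\tfrac12\eta^{1/4}-\eta\geq\tfrac14\eta^{1/4}.$$
Also, each of the first $m$ increments of $v\cdot Z$ is at most $\eta$ in absolute value. Take $\tau=t+aK\De$ with $0\leq a<m/K$, and $l\leq K$. By \eqref{a1},
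$$\Big|\sum_{\be\in\w}z_\tau(v)_\be\,\bar I_\be(\tau,\tau+l\De)\Big|\leq K\eta+\eta^{3/4}\leq4(K+1)\,\eta^{1/2}\,|z_\tau(v)|.$$
Let $A_a$ be the event that $z_\tau(v)\neq0$ and that the left side is at most the right side for all $l=1,\dots,K$. The event in \eqref{small} is contained in every $A_a$. Now $A_a\in\f_{\tau+K\De}$, the vector $z_\tau(v)$ is $\f_\tau$-measurable, and the family $\bar I_\be(\tau,\tau+l\De)$ is independent of $\f_\tau$ with the law of the family $I_\be(0,l)$. Lemma \ref{L2} gives $\PP(A_a\mid\f_\tau)\leq C\eta^{1/(2K)}$. There are $m/K=20KD$ values of $a$, so successive conditioning proves \eqref{small}.

\step{2)} Put $\bar G=\Si^{-1/2}G\Si^{-1/2}$. Take a non-random net of the unit sphere of $\R^D$ with mesh $\eta^{5/4}/(2\sqrt{m+1})$ and at most $C\eta^{-2D}$ points. Suppose that $\Te\geq4\eta^{-2}$ and $\Ga\leq\eta^{-1/4}$. Then $|\bar G^{1/2}w|\leq\eta/2$ for some unit vector $w$, and $\|\bar G^{1/2}\|\leq\sqrt{m+1}\,\eta^{-1/4}$. Hence $|\bar G^{1/2}w'|\leq\eta$ for some point $w'$ of the net. Applying \eqref{small} to each $v=\Si^{-1/2}w'$, we get
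$$\PP(\Te\geq4\eta^{-2})\leq C\eta^{8D}+\PP(\Ga>\eta^{-1/4})\leq C\eta^{8D},$$
which is the tail bound in \eqref{comp}.

\step{3)} By \eqref{a2}, every increment $\de$ appearing in \eqref{xi} satisfies $\de^*\Si^{-1}\de\leq\Ga^2$, hence $\de^*G^{-1}\de\leq\Te\Ga^2$. Hadamard's inequality gives $0\leq f^j\leq(\Te\Ga^2)^{r+1}$. Since $r+1\leq d<D$, we have $\E(\Te^{4(r+1)})\leq C$. H\"older's inequality concludes the proof.\qed

\subsection{Extrapolation of determinants.}\label{S53}

\begin{lem}\label{L4}
We have $\E(\xi\mid\f_s)=\mu+O_*(\De)$.
\end{lem}

\pf Fix $j\leq J$ and put $h=j\De$. By \eqref{IT} with $\tau=s$ and $M=2J$,
$$\de^j_a=\sum_{w=1}^{2J}h^{w/2}\zeta_{a,w}+O_*(\De^{J+1/2}),\qquad
\zeta_{a,w}=h^{-w/2}\sum_{\|\be\|=w}\big(I_\be(s,s+ah)-I_\be(s,s+(a-1)h)\big)Z^\be_s .$$
We have $\zeta_{a,w}=O_*(1)$. By Brownian scaling, the $\f_s$-conditional law of the family $(\zeta_{a,w})$ does not depend on $h$. Changing the sign of $W^1,\dots,W^q$ after time $s$ shows that $((-1)^w\zeta_{a,w})$ has the same conditional law.

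The map $(x_1,\dots,x_{r+1},y_1,\dots,y_{r+1})\mapsto\det(x_a^*G^{-1}y_b)$ is multilinear. Its coefficients are $\f_s$-measurable and bounded by $C\De^{-K(r+1)}$. We insert the expansion in each of its $2r+2$ arguments. The terms which contain a remainder, or whose weights $w$ add up to at least $2(r+1+J)$, are
$$O_*\big(\De^{r+1+J-K(r+1)}\big)=O_*(\De),$$
by the choice of $J$. The terms of odd total weight have conditional mean zero. Hence
$$\E(f^j\mid\f_s)=\sum_{l=0}^{J-1}(j\De)^{r+1+l}\,\kappa_l+O_*(\De),$$
where the variables $\kappa_l$ do not depend on $j$. The sum $\sum_{j=1}^J(-1)^{j-1}\binom Jjj^l$ equals $1$ for $l=0$ and $0$ for $1\leq l<J$. Therefore $\E(\xi\mid\f_s)=\De^{r+1}\kappa_0+O_*(\De)$.

Given $\f_s$, the vectors $G^{-1/2}\zeta_{a,1}$ are independent and centered Gaussian with covariance $G^{-1/2}\,\wc\,G^{-1/2}$, and $\kappa_0$ is the mean of their Gram determinant. Diagonalize the covariance and use the Cauchy--Binet formula. A square matrix of order $r+1$ with independent standard normal entries has mean squared determinant $(r+1)!$, so $\kappa_0=(r+1)!\,e_{r+1}(G^{-1}\wc)$.\qed

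The next lemma shows that the signal is at least as large as in any fixed polynomial coordinates. It holds pathwise, so the vectors in it may depend on $\omega$ in any way.

\begin{lem}\label{L5}
If the matrix $A$ has linearly independent columns $v_1,\dots,v_{r+1}\in\R^D$, then
$$\mu\geq\frac{\De^{r+1}\det(A^*\wc A)}{C\,\Ga^{2r+2}\,\prod_a|v_a|^2_\Si}.$$
\end{lem}

\pf The columns of $G^{1/2}A(A^*GA)^{-1/2}$ are orthonormal. Complete them to an orthonormal basis. In this basis $\det(A^*\wc A)/\det(A^*GA)$ is a principal minor of order $r+1$ of $G^{-1/2}\,\wc\,G^{-1/2}$. All these minors are nonnegative, and their sum is $e_{r+1}(G^{-1}\wc)$. Finally $\det(A^*GA)\leq\prod_av_a^*Gv_a$, and we apply \eqref{comp}.\qed

To sum such bounds we use Jensen's inequality. If $\mathcal I\subset\{1,\dots,N\}$ has at least $\de N$ elements, then
\begin{equation}\label{Jensen}
\sum_{i\in\mathcal I}\Ga_i^{-2r-2}\geq N\,\de^{2r+3}\,\bar\Ga^{-2r-2},\qquad\text{where }\ \bar\Ga=\frac1N\sum_{i=1}^N\Ga_i\ \text{ satisfies }\ \E(\bar\Ga)\leq C.
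\end{equation}

\subsection{Proof of Theorem \ref{T1}.}\label{S54}

Put $x_i=\psi(\xi_i/\sqrt N)$ and $\bar x_i=\E(x_i\mid\f_{s_i})$. The $x_i-\bar x_i$ are martingale differences for the filtration $(\f_{s_{i+1}})_{i\geq0}$. Since $|\psi(x)-x|\leq4|x|^3$ and $1/C\leq N\De\leq C$, Lemmas \ref{L3} and \ref{L4} give
\begin{equation}\label{bias}
\E(\rho)\leq C\sqrt\De,\qquad\text{where }\ \rho=\sum_{i=1}^N\big|\bar x_i-\mu_i/\sqrt N\big|.
\end{equation}

\step{a)} The sequence $M_j=\prod_{i\leq j}(1+x_i)/(1+\bar x_i)$ is a positive martingale with $M_0=1$. For $a>0$ let $\ca(a)$ be defined like $\ca'_n$, with $(M,a)$ in place of $(\ea,\al)$. Let $j^*$ be the first index with $aM_j\geq1$, or $N$ if there is none. Then
$$\PP(\ca(a))=\E\big((aM_{j^*})\wedge1\big)=a-\E\big((aM_{j^*}-1)^+\big)\leq a.$$
If $a<1$, then $(aM_{j^*}-1)^+\leq2\max_i|x_i-\bar x_i|$, and the mean of this maximum is at most $(\sum_i\E|x_i-\bar x_i|^3)^{1/3}\leq CN^{-1/6}$. So in that case $\PP(\ca(a))\geq a-C\De^{1/6}$.

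Let $\de=\De^{1/4}$. On $\Om_T^{\leq r}\cap\{\rho\leq\de\}$ we have $\sum_i|\bar x_i|\leq\de$, hence $|\log\ea_j-\log M_j|\leq2\de$ for all $j$. In restriction to this set, therefore,
$$\ca(\al e^{-2\de})\subset\ca'_n\subset\ca(\al e^{2\de}).$$
Since $\PP(\rho>\de)\leq C\De^{1/4}$ by \eqref{bias}, both claims follow.

\step{b)} We have $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$. Thus
$$\log\ea_N\geq S_n-R,\qquad R=\rho+\Big|\sum_i(x_i-\bar x_i)\Big|+\sum_ix_i^2 .$$
By \eqref{bias} and $\E(x_i^2)\leq C/N$ we have $\E(R)\leq C$. The event in (b) forces $R\geq x$, and Markov's inequality applies.

\step{c)} In Lemma \ref{L5} take for $A$ any $r+1$ columns of $\iota$. Then $A^*\wc_iA$ is a principal submatrix of $c_{s_i}$, and $|v_a|_\Si^2\leq C\De$. Summing over the choices gives $\mu_i\geq e_{r+1}(c_{s_i})/(C\Ga_i^{2r+2})$. Let $\Om_\de$ be the event that $e_{r+1}(c_\tau)\geq\de$ on some subinterval of $[0,T]$ of length $2\de T$. On $\Om_\de$, for large $n$, at least $\de N$ of the $s_i$ lie in that interval. By \eqref{Jensen}, $S_n\to\infty$ in probability on $\Om_\de$. As $c$ is continuous, $\Om_\de$ increases to $\Om_T^{>r}$ when $\de\downarrow0$. The claim follows from (b).\qed

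\subsection{Slowly varying polynomials.}\label{S55}

From now on we work in the model \eqref{model}. Constants may depend on its vector fields and on the compact set under consideration. On functions of $(\tau,y')\in\R^{1+p}$ define
$$\da_0=\partial_\tau+V_0+\tfrac12\sum_{j=1}^qV_j^2,\qquad\da_j=V_j\quad(1\leq j\leq q),\qquad\da_\be=\da_{\be_1}\cdots\da_{\be_l}.$$
For $v\in\R^D$ and $y\in\R^p$ put $\varphi_{v,y}(\tau,y')=v\cdot\Phi(\tau,\pi y'-\pi y)$. When $\ep=0$, It\^o's formula gives
\begin{equation}\label{coef}
v\cdot Z^\be_t=\da_\be\varphi_{v,y}(0,y)\qquad\text{at }y=Y^0_t .
\end{equation}
For $\ep>0$ the same holds at $y=Y^\ep_t$, after adding $\frac12\ep^2U^2$ to $\da_0$ and introducing a letter $q+1$ with $\da_{q+1}=\ep U$.

The point of the following lemma is that the polynomial involves only time and the observed coordinates. The hidden state enters through its coefficients alone.

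\begin{lem}\label{L6}
Let $1\leq k\leq K$ and let $\kk$ be a compact set of $(k-1)$-regular points. For each $y\in\kk$ and each unit vector $\la\in\R^d$ orthogonal to $F_{k-1}(y)$, there is $v\in\R^D$ with
$$|v|\leq C,\qquad\iota^*v=\la,\qquad\da_\be\varphi_{v,y}(0,y)=0\quad\text{for }1\leq\|\be\|\leq k-1 .$$
\end{lem}

\pf For $k=1$ take $v=\iota\la$. Let $k\geq2$. By compactness we may work in a small neighborhood $O$ of one point of $\kk$. By regularity we can choose brackets $B_1,\dots,B_h$ of weights $w_1,\dots,w_h\leq k-1$ such that, for all $y\in O$ and $j\leq k-1$, the vectors $\pi B_a(y)$ with $w_a\leq j$ form a basis of $F_j(y)$. We can also choose fixed vectors $u_1,\dots,u_{d-h}$ which complete $\pi B_1(y),\dots,\pi B_h(y)$ to a basis of $\R^d$ for all $y\in O$. Put $B_0=\partial_\tau+V_0$ and $w_0=2$. Call a multi-index $\nu=(\nu_0,\dots,\nu_h)$ admissible if $1\leq\sum_a\nu_aw_a\leq k-1$, and write $B^\nu=B_0^{\nu_0}\cdots B_h^{\nu_h}$.

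\step{1)} Let $\n_j$ be the $C^\infty(O)$-module generated by the brackets of weight at most $j$ and, if $j\geq2$, by $B_0$. Then $[\n_i,\n_j]\subset\n_{i+j}$. Call a field vertical if it has no component along $\tau$ or along the first $d$ coordinates. Vertical fields annihilate all functions of the form $g(\tau,\pi y')$. By the choice of the $B_a$, every $A\in\n_j$ with $j\leq k-1$ can be written as
\begin{equation}\label{dec}
A=\sum_{a:\,w_a\leq j}f_aB_a+A',\qquad f_a\in C^\infty(O),\quad A'\in\n_j\text{ vertical}.
\end{equation}

We claim that if $A_1\in\n_{j_1},\dots,A_l\in\n_{j_l}$ and $j_1+\dots+j_l\leq k-1$, then on functions $g(\tau,\pi y')$ the product $A_1\cdots A_l$ agrees with a sum $\sum_\nu f_\nu B^\nu$ over admissible $\nu$, with $f_\nu\in C^\infty(O)$. For $l=1$ this is \eqref{dec}. For $l>1$, exchanging two neighboring factors changes the product by a product of $l-1$ factors with the same total weight. So does moving a function one place to the left, because $A(fB)=fAB+(Af)B$. By induction on $l$ these corrections have the required form. We may therefore expand each factor by \eqref{dec}, bring the functions to the front, and order the fields as we like. If a term contains a vertical field, we let that field act first, and the term vanishes. The other terms can be ordered as $B^\nu$. This proves the claim.

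Each $\da_\be$ is a linear combination of products of $B_0,V_1,\dots,V_q$ of total weight $\|\be\|$. So it is enough to arrange that $B^\nu\varphi_{v,y}(0,y)=0$ for all admissible $\nu$.

\step{2)} Consider the following linear forms in $v$:
$$B^\nu\varphi_{v,y}(0,y)\quad(\nu\text{ admissible}),\qquad u_b\cdot\iota^*v\quad(1\leq b\leq d-h).$$
Each is a differential operator without constant term, of order at most $K-1$, applied to the polynomial $v\cdot\Phi$ at the origin. Their top order parts are distinct monomials in the derivatives along the vectors $(1,\pi V_0(y))$, $(0,\pi B_a(y))$ and $(0,u_b)$, which form a basis of $\R^{1+d}$. Hence the forms are linearly independent. They depend continuously on $y$, so their matrix has a right inverse which is bounded on $O$, after shrinking $O$.

We can thus find $v$ with $|v|\leq C$ for which the forms of the first kind vanish and those of the second kind equal $u_b\cdot\la$. Taking $B^\nu=B_a$ with $a\geq1$ gives $\pi B_a(y)\cdot\iota^*v=0=\pi B_a(y)\cdot\la$. So $\iota^*v$ and $\la$ have the same scalar products with a basis, and $\iota^*v=\la$.\qed

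\subsection{Proof of Theorems \ref{T2} and \ref{T4}.}

\noindent{\bf Proof of Theorem \ref{T2}.} Write $\ep=\ep_n$, and let $\kk\subset O_k$ be compact.

\step{1)} Consider a block with $y=Y^\ep_t\in\kk$. Let $\la_1,\dots,\la_r$ be an orthonormal basis of $F_1(y)$, and put $v_a=\iota\la_a$. Let $\la$ be the normalized projection of $\pi U(y)$ on $F_{k-1}(y)^\perp$, and let $v_{r+1}$ be given by Lemma \ref{L6} for this $\la$. The $v_a$ are linearly independent, because the $\iota^*v_a$ are orthonormal.

We have $|v_a|^2_\Si\leq C\De$ for $a\leq r$. For $1\leq\|\be\|\leq k-1$, the perturbed form of \eqref{coef} expresses $v_{r+1}\cdot Z^\be_t$, for the given $y$, as a polynomial in $\ep$ with bounded coefficients. Its constant term is zero, by Lemma \ref{L6} if $\be$ does not contain the letter $q+1$, and trivially otherwise. Therefore
\begin{equation}\label{den}
|v_{r+1}|_\Si^2\leq C(\De^k+\ep^2\De).
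\end{equation}

\step{2)} Let $\Xi(\tau,y')$ be the $(r+1)\times(q+1)$ matrix whose $a$th row consists of the derivatives of $\varphi_{v_a,y}$ along $V_1,\dots,V_q,U$ at $(\tau,y')$. With $A$ as in Lemma \ref{L5},
$$A^*\wc A=\Xi\,\mathrm{diag}(1,\dots,1,\ep^2)\,\Xi^*\qquad\text{evaluated at }(m\De,Y^\ep_s).$$
By the Cauchy--Binet formula and $\ep\leq1$, its determinant is at least $\ep^2\det(\Xi\Xi^*)$ at that point.

At $(0,y)$ the last row of $\Xi$ is $(0,\dots,0,\la\cdot\pi U(y))$. There, $\det(\Xi\Xi^*)$ equals $(\la\cdot\pi U(y))^2$ times the product of the $r$ nonzero eigenvalues of $\sum_{j\geq1}\pi V_j(y)(\pi V_j(y))^*$. This is a positive continuous function on $\kk$, so it is bounded below. Since $|v_a|\leq C$, the entries of $\Xi$ are Lipschitz near $(0,y)$, uniformly in $y\in\kk$. Hence there is $\eta>0$, depending on $\kk$, such that $\det(A^*\wc A)\geq\ep^2/C$ whenever $m\De+|Y^\ep_s-Y^\ep_t|\leq\eta$. In that case Lemma \ref{L5} and \eqref{den} give
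\begin{equation}\label{mulow}
\mu\geq\frac1{C\,\Ga^{2r+2}}\;\frac{\ep^2}{\De^{k-1}+\ep^2}.
\end{equation}

\step{3)} For $\de\leq1/2$ let $\kk_\de=\{y:|y|\leq1/\de,~\mathrm{dist}(y,O_k^c)\geq\de\}$. Let $\Om'_\de$ be the event that $Y^0$ stays in $\kk_{2\de}$ during some subinterval of $[0,T]$ of length $2\de T$. As $\de\downarrow0$, it increases to the event that $Y^0$ visits $O_k$. Standard moment estimates show that $\sup_{\tau\leq T}|Y^{\ep}_\tau-Y^0_\tau|$ and $\max_i|Y^\ep_{s_i}-Y^\ep_{t_i}|$ tend to $0$ in probability. So on $\Om'_\de$, outside a set whose probability tends to $0$, inequality \eqref{mulow} with $\kk=\kk_\de$ holds for at least $\de N$ blocks. Then \eqref{Jensen} gives
$$S_n\geq\frac{1}{C_\de\,\bar\Ga^{2r+2}}\,\min\Big(\frac{\ep^2}{\De^{k-1/2}},\frac1{\sqrt\De}\Big).$$
Thus $S_n\to\infty$ in probability on $\Om'_\de$. We apply Theorem \ref{T1}(b), whose constant does not depend on $\ep$, and then let $\de\downarrow0$.\qed

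\noindent{\bf Proof of Theorem \ref{T4}.} Consider a block with $y=Y^0_t\in\kk$. For $j<K$ let $\Pi_j$ be the orthogonal projection on $F_j(y)\cap F_{j-1}(y)^\perp$, and let $\Pi_K$ be the projection on $F_{K-1}(y)^\perp$. Put $M=\sum_{j=1}^K\De^j\Pi_j$. We first show that
\begin{equation}\label{flag}
C^{-1}M^{-1}\leq\iota^*\Si^{-1}\iota\leq CM^{-1}.
\end{equation}

A bracket $B$ is unchanged when $V_0$ is replaced in it by $\partial_\tau+V_0=\da_0-\frac12\sum_{j\geq1}\da_j^2$. So if its weight is $w\leq K-1$, it is a linear combination with constant coefficients of the $\da_\be$ with $\|\be\|=w$. By \eqref{coef}, $\iota\pi B(y)$ is the same combination of the $Z^\be_t$. The definition of $\Si$ gives $|\Si^{-1/2}Z^\be_t|\leq\De^{-\|\be\|/2}$. By regularity and compactness, unit vectors of $F_j(y)$ are combinations with bounded coefficients of the $\pi B(y)$ of weight at most $j$. Hence $|\Si^{-1/2}\iota\Pi_ju|\leq C\De^{-j/2}|\Pi_ju|$ for $u\in\R^d$ and $j<K$. This also holds for $j=K$, since $\Si\geq\De^K\Id$. The upper bound in \eqref{flag} follows.

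If $\Pi_ju\neq0$, apply Lemma \ref{L6} with $k=j$ and $\la=\Pi_ju/|\Pi_ju|$. We get $v$ with $v\cdot\iota u=|\Pi_ju|$ and $|v|_\Si^2\leq C\De^j$. By the Cauchy--Schwarz inequality, $|\Si^{-1/2}\iota u|^2\geq\De^{-j}|\Pi_ju|^2/C$. Averaging over $j$ gives the lower bound.

By Lemmas \ref{L1} and \ref{L3} and since $D\geq2$, with probability at least $1-C\De$ all blocks satisfy $\Te_i\leq\De^{-1/4}$ and $\Ga_i^2\leq\De^{-1/4}$. Then \eqref{comp} and \eqref{flag} yield
$$C^{-1}\De^{1/4}M\leq\widehat M\leq C\De^{-1/4}M.$$
Let $j\leq K-1$. The $\dim F_j(y)$ largest eigenvalues of $M$ are at least $\De^j$, and the others are at most $\De^{j+1}$. So for small $\De$, which we may assume by enlarging $C$, exactly $\dim F_j(y)$ eigenvalues of $\widehat M$ exceed $\De^{j+1/2}$. If $\widehat\Pi$ is the projection on $\widehat F_j$ and $\la$ is a unit vector orthogonal to $F_j(y)$, then
$$\De^{j+1/2}|\widehat\Pi\la|^2\leq\la^*\widehat M\la\leq C\De^{j+3/4}.$$
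For two spaces of equal dimension, the supremum of $|\widehat\Pi\la|$ over such $\la$ is the norm of the difference of the projections. This finishes the proof.\qed

\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C1}.}

We use the integration by parts formulas of Kusuoka \cite{Ku}; see also \cite{KS,CMN}. Let $(P_\tau)$ be the semigroup of a Stratonovich equation with $C_b^\infty$ fields satisfying (UFG), and let $Y^y$ be its solution started at $y$. Let each of $A,B$ be a bracket or the identity (of weight $0$), and let $w$ be the sum of their weights. Then there are random variables $H(\tau,y)$ and $H'(\tau,y)$, bounded in $L^2$ uniformly over $\tau\in(0,1]$ and all $y$, such that for $g\in C_b^\infty$,
\begin{equation}\label{IBP}
ABP_\tau g(y)=\tau^{-w/2}\,\E\big(H(\tau,y)\,g(Y^y_\tau)\big),\qquad
P_\tau(ABg)(y)=\tau^{-w/2}\,\E\big(H'(\tau,y)\,g(Y^y_\tau)\big).
\end{equation}
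The references use nested brackets $[\cdots[V_{j_1},V_{j_2}],\dots,V_{j_l}]$. By the Jacobi identity these span the brackets of each weight.

\step{1)} Let $P^\te_\tau$ be the semigroup of $Y^\ep$ for $\te=\ep^2$. We claim that, uniformly in $\te\in[0,1]$ and $\tau\in(0,1]$,
\begin{equation}\label{grad}
|U^2P^\te_\tau g|+|P^\te_\tau(U^2g)|\leq C\tau^{-k}\,\big(P^\te_\tau(g^2)\big)^{1/2}.
\end{equation}
To obtain the uniformity we add to the state a coordinate $\chi$ which does not move, and consider the fields $V_0,\dots,V_q$ and $V_{q+1}=\sin\chi\cdot U$ on $\R^{p+1}$. Take the $C_b^\infty(\R^{p+1})$-module generated by the brackets of the original system. It contains $V_1,\dots,V_{q+1}$, since $U\in\m_k$. It is stable under Lie brackets and under $[V_0,\cdot\,]$. So it contains all brackets of the enlarged system, and by (UFG) it is generated by finitely many of them. Thus the enlarged system satisfies (UFG). Using \eqref{IBP} for it at the points $(y,\arcsin\ep)$, we get \eqref{IBP} for $P^\te$ and the original brackets, with $L^2$ bounds uniform in $\te$.

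Since $U\in\m_k$, the Leibniz rule allows us to write $U^2g$ both as $\sum f_{AB}\,ABg$ and as $\sum AB(f'_{AB}\,g)$. The sums are finite, $f_{AB},f'_{AB}\in C_b^\infty$, and each of $A,B$ is the identity or a bracket of weight at most $k$. Now \eqref{grad} follows from the Cauchy--Schwarz inequality.

\step{2)} For $g\in C_b^\infty$, the derivatives of $P^\te_\tau g$ in $y$ are bounded uniformly in $\tau,\te\leq1$ and are continuous in $\te$. The generators for $\te$ and $\te'$ differ by $\frac12(\te-\te')U^2$, so Duhamel's formula reads
$$P^\te_\De g-P^{\te'}_\De g=\frac{\te-\te'}2\int_0^\De P^\te_\tau U^2P^{\te'}_{\De-\tau}g\,d\tau .$$
Letting $\te'\to\te$ we get $\partial_\te P^\te_\De g=\frac12\int_0^\De P^\te_\tau U^2P^\te_{\De-\tau}g\,d\tau$. For $\tau\leq\De/2$ we apply the first bound in \eqref{grad} at time $\De-\tau$. For $\tau>\De/2$ we apply the second one, at time $\tau$, to the function $P^\te_{\De-\tau}g$. In both cases Jensen's inequality bounds the integrand by $C\De^{-k}(P^\te_\De(g^2))^{1/2}$. Hence
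\begin{equation}\label{score}
|\partial_\te P^\te_\De g|\leq C\De^{1-k}\big(P^\te_\De(g^2)\big)^{1/2}.
\end{equation}

\step{3)} The transition laws need not have Lebesgue densities, so we pass to the Hellinger affinity by a duality argument, as in \cite{LS}. Fix $y$, and put $\nu_x=P_\De^{x\ep^2}(y,\cdot)$ for $x\in[0,1]$ and $a=C\ep^2\De^{1-k}$, with $C$ from \eqref{score}. For $h\in C_b^\infty$ with $\inf h>0$ let $g_x=(h-1)/(1+x(h-1))$. Then $\partial_xg_x=-g_x^2$, and \eqref{score} gives
$$\frac d{dx}\,\nu_x(g_x)\leq a\,\nu_x(g_x^2)^{1/2}-\nu_x(g_x^2)\leq\frac{a^2}4 .$$
Since $g_0=h-1$ and $g_1=1-1/h$, integration yields $\nu_0(h)+\nu_1(1/h)\geq2-a^2/4$. By approximation in $L^1(\nu_0+\nu_1)$, this extends to all measurable $h$ which are bounded and bounded away from $0$. Taking for $h$ truncations of $(d\nu_1/d\nu_0)^{1/2}$, with values in $[0,\infty]$ before truncation, we obtain
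$$\int\sqrt{d\nu_0\,d\nu_1}\geq1-a^2/8 .$$

\step{4)} This bound holds for every starting point $y$. Integrating out the observations one at a time, beginning with the last, we see that the affinity $\varrho_n$ of $Q_n^\ep$ and $Q_n^0$ satisfies
$$\varrho_n\geq\big((1-a^2/8)^+\big)^{[T/\De]}\geq1-\frac{Ta^2}{8\De}.$$
Therefore
$$\|Q^\ep_n-Q^0_n\|\leq\sqrt{1-\varrho_n^2}\leq\frac a2\sqrt{T/\De}\leq C\,\ep^2/\De^{k-1/2}.$$
If $\ep_n^2/\De_n^{k-1/2}$ is bounded, then $a^2\leq C\De_n$. The first lower bound on $\varrho_n$ then gives $\liminf_n\varrho_n>0$, which proves the last claim of Theorem \ref{T3}.\qed

\noindent{\bf Proof of Corollary \ref{C1}.} If $\pi U(y_0)=u$, then $y_0\in O_k$. So (i) implies (ii) by Theorem \ref{T2}. The process $X^0$ satisfies $\PP(\Om_T^{\leq r})=1$. By Theorem \ref{T1}(a), (ii) implies (iii) on letting $\al=\al_n$ tend to $0$ slowly enough. Finally, since $u\in F_k(y_0)$, there is a field $U\in\m_k$ with $\pi U(y_0)=u$, for instance a combination of brackets with constant coefficients. Take any such $U$. If (i) fails, then $\ep_n^2/\De_n^{k-1/2}$ is bounded along a subsequence. Along it, Theorem \ref{T3} keeps the sum of the two error probabilities of any test away from $0$, so (iii) fails.\qed

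\end{document}
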